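\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{A Short Grid-Free Proof of the Constant-Exploration Regret Bound\\ for Time-Varying Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider GP-UCB with a constant exploration parameter when the reward function is a drifting Gaussian process. Mandl and Kekkonen recently bounded its expected regret using a spatial grid, three confidence events per round, and a separate tail estimate for the rounds in which these events fail. We prove their theorem, with the same hypotheses and constants, without any of these devices. A Lipschitz function that rises well above a level must exceed it on a set of large volume, whereas the reward exceeds the largest upper confidence bound on a set of expected relative volume at most $e^{-\beta/2}$. One application of H\"older's inequality combines the two facts. The argument also nearly halves the leading term and shows that one of the two error terms can be deleted. Separately, we give a short proof of a stronger form of their information-gain bound, which improves the drift exponent for Mat\'ern kernels.
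\end{abstract}

\section{Introduction}
\label{sec:intro}

In Bayesian optimization, a learner seeks high values of an unknown function from noisy evaluations, guided by a Gaussian process (GP) model. The GP-UCB rule of \citet{srinivas2012} queries the point that maximizes the posterior mean plus $\sqrt{\beta}$ posterior standard deviations. Its cumulative regret $R_T$ is controlled by the maximum information gain of the kernel.

When the objective drifts, the quantity of interest is the average regret $R_T/T$ as a function of the drift rate $\epsilon$. \citet{bogunovic2016} introduced a Markov GP model for this problem and analyzed GP-UCB with an exploration parameter that grows with time. Later work covers irregular evaluation times \citep{imamura2020} and general temporal kernels \citep{bardou2025}. \citet[Theorem~1]{mandl2026} showed that a constant parameter is enough. Their main theorem states that
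\begin{equation}
\E[R_T]\le\sqrt{C_1T\beta\,\tilde\gamma_T}+TC_2+T\delta C_3 ,
\label{eq:mk}
\end{equation}
where $\tilde\gamma_T$ is the time-varying maximum information gain, $C_2$ is a discretization error, and $\delta C_3$ pays for the failure of a per-round confidence event.

This paper gives a simpler proof of \eqref{eq:mk}. We never require the confidence bounds to hold simultaneously at several points. We only measure the fraction of the domain on which the reward exceeds the largest upper confidence bound. The expectation of this fraction is bounded by a one-dimensional Gaussian tail, by Fubini's theorem. Shrinking the domain towards the maximizer converts the fraction into a bound on the regret that is valid on almost every sample path. There is therefore no grid to construct and no failure event to treat. The complete proof, in Appendices~\ref{app:volume} and~\ref{app:sum}, takes about one page and uses no lemma from earlier regret analyses.

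Several ingredients are classical. Splitting the Bayesian regret at the upper confidence bound is due to \citet{russo2014}. \citet{takeno2023} use this split for static GP-UCB, together with a grid and an integrated derivative tail bound. The bound on the sum of posterior variances is from \citet{srinivas2012}. The volume estimate for level sets of Lipschitz functions is familiar from random search \citep{zabinsky1992}, and the same shrinking device underlies the analysis of universal portfolios by \citet{blum1999}. Relating the maximum of a process to the size of its excursion set is the theme of \citet{berman1992}. Our contribution is to use this estimate in place of the confidence-event analysis of GP-UCB. Other alternatives to a union bound over a single grid rely on chaining and concern modified exploration rules \citep{contal2016,zheng2026}.

Two further results come at little cost, and neither is needed for \eqref{eq:mk}. First, \eqref{eq:mk} remains true without the term $T\delta C_3$. Second, if the static information gain satisfies $\gamma_N=\Ot(N^q)$, then for long horizons and a suitable constant $\beta$,
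\[
\frac{\E[R_T]}{T}=\Ot\Big(\epsilon^{\frac{1-q}{4-2q}}\Big).
\]
The corresponding exponent in \citet{mandl2026} is $(1-q)/(4-q)$.

Section~\ref{sec:problem} fixes the model and notation. Section~\ref{sec:regret} states the regret bounds and compares the proof with earlier ones. Section~\ref{sec:rates} derives the rates in $\epsilon$, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem setting}
\label{sec:problem}

We work in the setting of \citet{mandl2026}. The domain $\cS\subseteq[0,r]^d$ is compact and convex, and the spatial kernel satisfies $k_S(x,x)\le1$. Given independent draws $g_1,g_2,\ldots$ from $\mathcal{GP}(0,k_S)$ and a drift rate $\epsilon\in(0,1]$, the rewards are
\begin{equation}
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt{\epsilon}\,g_{t+1},\qquad \rho=\sqrt{1-\epsilon}.
\label{eq:model}
\end{equation}
In round $t$ the learner picks $x_t\in\cS$ and sees $y_t=f_t(x_t)+z_t$, with independent noise $z_t\sim\mathcal N(0,\sigma^2)$. Writing $x_t^\star$ for a maximizer of $f_t$, we set
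\[
r_t=f_t(x_t^\star)-f_t(x_t),\qquad R_T=\sum_{t=1}^Tr_t .
\]

Conditionally on the history $\mathcal H_{t-1}=\{(x_i,y_i)\}_{i<t}$, the value $f_t(x)$ is Gaussian with mean and variance
\begin{align}
\mu_{t-1}(x)&=\tilde k_{t-1}(x)^\top(\tilde K_{t-1}+\sigma^2I)^{-1}y_{1:t-1},\nonumber\\
\sigma_{t-1}^2(x)&=k_S(x,x)-\tilde k_{t-1}(x)^\top(\tilde K_{t-1}+\sigma^2I)^{-1}\tilde k_{t-1}(x),
\label{eq:var}
\end{align}
where $\tilde k_{t-1}(x)=[\rho^{t-i}k_S(x_i,x)]_{i<t}$ and $\tilde K_n=[\rho^{|i-j|}k_S(x_i,x_j)]_{i,j\le n}$. The time-varying maximum information gain is
\[
\tilde\gamma_T=\sup_{x_{1:T}\in\cS^T}\tfrac12\log\det(I+\sigma^{-2}\tilde K_T).
\]
Its static counterpart $\gamma_T$ has $K_T=[k_S(x_i,x_j)]_{i,j\le T}$ in place of $\tilde K_T$.

\begin{assumption}[Derivative tail bound]
\label{ass:smooth}
The sample paths are differentiable, and for some $a\ge1$ and $b>0$,
\[
\mathbb P\Big\{\sup_{x\in\cS}|\partial_jf_t(x)|>L\Big\}\le a\,e^{-(L/b)^2}
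\qquad\text{for all }t\ge1,\ 1\le j\le d,\ L>0.
\]
\end{assumption}

The constant-$\beta$ TV-GP-UCB policy selects
\begin{equation}
x_t\in\arg\max_{x\in\cS}\big(\mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x)\big),
\label{eq:ucb}
\end{equation}
with ties broken by a measurable function of the history. We denote the maximal value by
\[
u_t=\mu_{t-1}(x_t)+\sqrt\beta\,\sigma_{t-1}(x_t).
\]
Throughout, $\vol$ is the uniform probability measure on $\cS$, taken in the affine hull of $\cS$ if the interior is empty. For a random variable $Y$ we write $\|Y\|_2=(\E[Y^2])^{1/2}$ and $Y_+=\max\{Y,0\}$.

\section{Grid-Free Regret Bound}
\label{sec:regret}

\subsection{Expected regret under constant exploration}

The outer inequality in \eqref{eq:main} below is Theorem~1 of \citet{mandl2026}. The middle expression is what our proof produces.

\begin{theorem}[Expected regret under constant exploration]
\label{thm:main}
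In the setting of Section~\ref{sec:problem}, let $W_t=\sup_{\cS}f_t-\inf_{\cS}f_t$ be the spatial span and let $\mu_w=\E[W_t]$. Let $\sigma_w^2$ be any finite variance proxy such that
\[
\mathbb P\{W_t-\mu_w>v\}\le e^{-v^2/(2\sigma_w^2)}\qquad\text{for all }v>0.
\]
For $\delta\in(0,1)$ and $\tau\in\mathbb N^+$, put
\[
C_1=\frac{8}{\log(1+\sigma^{-2})},\qquad
C_2=\frac{rdb}{\tau}\sqrt{\log\frac{3ad}{\delta}},\qquad
C_3=\mu_w+2\sigma_w\sqrt{2\log(e/\delta)}.
\]
If the policy \eqref{eq:ucb} is run with any constant
\begin{equation}
\beta\ge2\big(\log(6/\delta)+d\log\tau\big),
\label{eq:beta}
\end{equation}
then for every $T\ge1$,
\begin{equation}
\begin{aligned}
\E[R_T]
&\le\tfrac12\sqrt{C_1T(\beta+1)\,\tilde\gamma_T}+T\big(C_2^{\,d}\cdot\delta C_3\big)^{\frac1{d+1}}\\
&\le\sqrt{C_1T\beta\,\tilde\gamma_T}+TC_2+T\delta C_3 .
\end{aligned}
\label{eq:main}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:regret}, uses three random variables: the overshoot, the excursion volume, and the rescaled Lipschitz constant,
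\begin{equation}
\begin{gathered}
h_t=\big(f_t(x_t^\star)-\max\{u_t,f_t(x_t)\}\big)_+,\qquad
V_t=\vol\{x\in\cS:f_t(x)>u_t\},\\
D_t=rd\,\max_{j\le d}\,\sup_{x\in\cS}|\partial_jf_t(x)|.
\end{gathered}
\label{eq:defs}
\end{equation}
The regret $r_t$ is at most $|u_t-f_t(x_t)|+h_t$, and the first summand gives the information-gain term. For the second, $f_t$ exceeds $u_t$ on every copy of $\cS$ shrunk towards $x_t^\star$ by a ratio below $h_t/D_t$. Hence $h_t^d\le D_t^dV_t$. Multiplying by $h_t\le W_t$ and applying H\"older's inequality gives
\[
(\E[h_t])^{d+1}\le\|W_t\|_2\,\|D_t\|_2^d\;\E[V_t]\le C_3\,(\tau C_2)^d\,\delta\tau^{-d}=C_2^{\,d}\cdot\delta C_3 .
\]

\paragraph{Comparison with previous proofs.}
\citet{mandl2026} take a grid of at most $\tau^d$ points and intersect three events: concentration at $x_t$, concentration on the grid, and a bound on the Lipschitz constant. One lemma bounds the regret on the intersection. A second lemma bounds $\E[W_t\mathbf 1_A]$ for rare events $A$ by truncation. The volume inequality and the last display replace both lemmas. They use only the second moments of $W_t$ and $D_t$, and the parameters $\delta$ and $\tau$ serve only to express the result in the form \eqref{eq:mk}.

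One can also adapt the static analyses of \citet{russo2014} and \citet{takeno2023}, which sum expected Gaussian overshoots over a finite set. This keeps the grid and gives a bound of the same order as \eqref{eq:mk}, with $\delta/(6\sqrt{2\pi})$ in place of $\delta C_3$. It does not directly give \eqref{eq:mk}, because $C_2$ and $C_3$ can be arbitrarily small for a unit-variance kernel with a long lengthscale.

\subsection{Removing the span term}

The factor $W_t$ above only serves to make the H\"older exponents admissible when $d=1$. For $d\ge2$ it can simply be left out, and for $d=1$ a slightly sharper Gaussian tail bound replaces it.

\begin{proposition}[Span-free expected regret]
\label{prop:spanfree}
In the setting of Section~\ref{sec:problem}, let $B=rdb\sqrt{\log(ead)}$. For every $\beta>0$ and $T\ge1$, the policy \eqref{eq:ucb} satisfies
\begin{equation}
\E[R_T]\le\tfrac12\sqrt{C_1T(\beta+1)\,\tilde\gamma_T}+TB\,e^{-\beta/(2d)} .
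\label{eq:spanfree}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:spanfree}. Under \eqref{eq:beta} we have $Be^{-\beta/(2d)}\le B/\tau\le C_2$, so \eqref{eq:mk} holds with its last term deleted.

\section{Drift-dependent rates and exploration}
\label{sec:rates}

\subsection{Information-gain rates}

To obtain rates in $\epsilon$ we need a bound on $\tilde\gamma_T$. Theorem~\ref{thm:info} in Appendix~\ref{app:info} implies that, for every block length $N$,
\[
\tilde\gamma_T\le\Big\lceil\frac TN\Big\rceil\Big(\gamma_N+\frac{\epsilon N^2}{4\sigma^2}\Big).
\]
Suppose that $\gamma_N=\Ot(N^q)$ with $q\in[0,1)$. Let $N_\epsilon=\lceil\epsilon^{-1/(2-q)}\rceil$ and take $N=\min\{T,N_\epsilon\}$. Then $\epsilon N^2\le4N^q$ and $\lceil T/N\rceil\le2T/N$, so
\begin{equation}
\tilde\gamma_T=\Ot\big(T^q+T\epsilon^{\alpha}\big),\qquad\alpha=\frac{1-q}{2-q}.
\label{eq:inforate}
\end{equation}
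Since $N\le N_\epsilon$, the hidden factors are polylogarithmic in $1/\epsilon$, uniformly in $T$. For $T\ge N_\epsilon$ the second term dominates.

\subsection{Regret rates and the choice of $\beta$}

The only free parameter in \eqref{eq:spanfree} is $\beta$. For $\epsilon<1$, the choice $\beta=d\alpha\log(1/\epsilon)$ makes the last term equal to $TB\epsilon^{\alpha/2}$. With \eqref{eq:inforate}, this yields
\[
\frac{\E[R_T]}{T}=\Ot\big(\epsilon^{\alpha/2}\big)=\Ot\Big(\epsilon^{\frac{1-q}{4-2q}}\Big)
\qquad\text{for }T\ge N_\epsilon .
\]

\paragraph{Comparison with previous rates.}
For the squared exponential kernel, $q=0$ \citep{srinivas2012}. We then recover both the rate $\Ot(\epsilon^{1/4})$ of \citet{mandl2026} and their logarithmic dependence of $\beta$ on $1/\epsilon$. For a Mat\'ern kernel of smoothness $\nu>2$, the static exponent $q=d/(2\nu+d)$ \citep{vakili2021,iwazaki2025} gives $\Ot(\epsilon^{2\nu/(8\nu+2d)})$, compared with their $\Ot(\epsilon^{2\nu/(8\nu+3d)})$.

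\section{Conclusion}
\label{sec:conclusion}

The expected-regret theorem of \citet{mandl2026} follows from a volume estimate, a pointwise Gaussian tail bound and H\"older's inequality, together with the usual bound on the sum of posterior variances. The same estimate shows that their failure term is unnecessary. We have not revisited their results on realized regret.

The proof does not use the Markov structure of \eqref{eq:model}. It applies to any known temporal covariance for which the variance bound and Assumption~\ref{ass:smooth} hold, with $\tilde\gamma_T$ defined accordingly. We leave open whether the exponents in Section~\ref{sec:rates} are optimal.

\appendix

\section{Grid-Free Expected Regret Bound}
\label{app:regret}

This appendix proves Theorem~\ref{thm:main} and then Proposition~\ref{prop:spanfree}. The variables $h_t$, $V_t$ and $D_t$ are those of \eqref{eq:defs}, and $Z$ denotes a standard normal variable.

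\subsection{Pathwise volume bound}
\label{app:volume}

\begin{lemma}[Overshoot and volume]
\label{lem:volume}
Almost surely, $h_t\le W_t\le D_t$ and $h_t^d\le D_t^dV_t$.
\end{lemma}

\begin{proof}
The set $\cS$ is convex and has $\ell^1$-diameter at most $rd$. By the mean value theorem,
\[
\big|f_t\big((1-\lambda)x+\lambda x'\big)-f_t(x)\big|\le\lambda D_t
\qquad\text{for all }x,x'\in\cS,\ \lambda\in[0,1].
\]
Taking $\lambda=1$ gives $W_t\le D_t$, and $h_t\le r_t\le W_t$ by definition. For the last claim we may assume $h_t>0$. Let $0<\lambda<h_t/D_t$. On the set $(1-\lambda)x_t^\star+\lambda\cS\subseteq\cS$ we have
\[
f_t\ge f_t(x_t^\star)-\lambda D_t>f_t(x_t^\star)-h_t\ge u_t .
\]
This set has volume $\lambda^{\dim\cS}\ge\lambda^d$, so $V_t\ge\lambda^d$. Now let $\lambda\uparrow h_t/D_t$.
\end{proof}

\subsection{Expected cumulative regret}
\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
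\textbf{Step 1 (three moments).}
The level $u_t$ is determined by $\mathcal H_{t-1}$, and $u_t\ge\mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x)$ for every $x$. Fubini's theorem, conditioning on $\mathcal H_{t-1}$, and \eqref{eq:beta} give
\begin{equation}
\E[V_t]=\int_{\cS}\mathbb P\{f_t(x)>u_t\}\,\vol(dx)\le\mathbb P\{Z>\sqrt\beta\}\le e^{-\beta/2}\le\delta\tau^{-d}.
\label{eq:V}
\end{equation}
If $Y\ge0$ satisfies $\mathbb P\{Y>v\}\le ce^{-(v/s)^2}$ for all $v>0$, with $c\ge1$, then
\begin{equation}
\E[Y^2]\le\int_0^\infty\min\{1,ce^{-v/s^2}\}\,dv=s^2\log(ec).
\label{eq:integral}
\end{equation}
By the hypotheses, this applies to $D_t$ with $(c,s)=(ad,rdb)$ and to $(W_t-\mu_w)_+$ with $(c,s)=(1,\sqrt2\,\sigma_w)$. Hence
\begin{equation}
\|D_t\|_2\le rdb\sqrt{\log(ead)}\le\tau C_2,\qquad
\|W_t\|_2\le\mu_w+\sqrt2\,\sigma_w\le C_3 .
\label{eq:DW}
\end{equation}

\noindent\textbf{Step 2 (H\"older's inequality).}
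Lemma~\ref{lem:volume} gives $h_t^{d+1}\le W_tD_t^dV_t$, that is,
\[
h_t\le(W_t^2)^{\frac1{2d+2}}\,(D_t^2)^{\frac d{2d+2}}\,V_t^{\frac1{d+1}}.
\]
The three exponents sum to $\frac12+\frac1{d+1}\le1$. H\"older's inequality, \eqref{eq:V} and \eqref{eq:DW} therefore yield
\begin{equation}
(\E[h_t])^{d+1}\le\|W_t\|_2\,\|D_t\|_2^d\;\E[V_t]\le C_2^{\,d}\cdot\delta C_3 .
\label{eq:h}
\end{equation}

\noindent\textbf{Step 3 (summation).}
We repeat the standard computation of \citet{srinivas2012}. Let $s_t=\sigma_{t-1}(x_t)\in[0,1]$. By \eqref{eq:var}, $1+\sigma^{-2}s_t^2$ is the Schur complement of $I+\sigma^{-2}\tilde K_{t-1}$ in $I+\sigma^{-2}\tilde K_t$. With the concavity of the logarithm, this gives
\[
\log(1+\sigma^{-2})\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log(1+\sigma^{-2}s_t^2)=\log\det(I+\sigma^{-2}\tilde K_T)\le2\tilde\gamma_T,
\]
so $\sum_ts_t^2\le C_1\tilde\gamma_T/4$. By the definition of $h_t$, we have $r_t\le|u_t-f_t(x_t)|+h_t$. Given $\mathcal H_{t-1}$, the variable $u_t-f_t(x_t)$ has mean $\sqrt\beta\,s_t$ and variance $s_t^2$, and so has second moment $(\beta+1)s_t^2$. By the Cauchy--Schwarz inequality,
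\begin{equation}
\E[R_T]\le\tfrac12\sqrt{C_1T(\beta+1)\,\tilde\gamma_T}+\sum_{t=1}^T\E[h_t].
\label{eq:sum}
\end{equation}
Inserting \eqref{eq:h} proves the first inequality in \eqref{eq:main}. The second holds because $\beta+1\le4\beta$ under \eqref{eq:beta}, and because a weighted geometric mean of $C_2$ and $\delta C_3$ is at most their sum.
\end{proof}

\subsection{Removing the span term (Proof of Proposition~\ref{prop:spanfree})}
\label{app:spanfree}

Lemma~\ref{lem:volume}, inequality \eqref{eq:sum}, and the bounds $\E[V_t]\le\mathbb P\{Z>\sqrt\beta\}$ and $\|D_t\|_2\le B$ hold for every $\beta>0$. It remains to show that $\E[h_t]\le Be^{-\beta/(2d)}$.

If $d\ge2$, then $\frac12+\frac1d\le1$, and H\"older's inequality applied to $h_t\le D_tV_t^{1/d}$ gives
\[
\E[h_t]\le\|D_t\|_2\,(\E[V_t])^{1/d}\le Be^{-\beta/(2d)}.
\]

Let $d=1$. For $s\ge0$, both $\mathbb P\{Z>s\}$ and $s\,\mathbb P\{Z>s\}$ are at most $\frac12e^{-s^2/2}$. Adding these bounds at $s=\sqrt\beta$ shows that $\E[V_t]\le p:=e^{-\beta/2}/\sqrt{1+\beta}$. Note that $\log(1/p)\le\beta$. Since $V_t\le1$, the integral in \eqref{eq:integral} with $c=a/p$ gives
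\begin{align*}
\E[D_t^2V_t]=\int_0^\infty\E\big[V_t\mathbf 1_{\{D_t^2>v\}}\big]\,dv
&\le\int_0^\infty\min\{p,\,ae^{-v/(rb)^2}\}\,dv\\
&=p\,(rb)^2\log(ea/p)\le p\,(1+\beta)B^2 .
\end{align*}
By $h_t\le D_tV_t$ and the Cauchy--Schwarz inequality, $(\E[h_t])^2\le\E[V_t]\,\E[D_t^2V_t]\le B^2e^{-\beta}$. \qed

\section{Maximum Information Gain}
\label{app:info}

\begin{theorem}[Block bound for the information gain]
\label{thm:info}
Under \eqref{eq:model} with $k_S(x,x)\le1$, for all $T,N\in\mathbb N^+$,
\[
\tilde\gamma_T\le\Big\lceil\frac TN\Big\rceil\Big(\gamma_N+\big(1-e^{-2\gamma_N}\big)\frac{\epsilon N(N-1)}{4\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (reduction to one block).}
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). The kernel is stationary in time, and $\tilde\gamma_n$ is nondecreasing in $n$ by the Schur complement identity in Appendix~\ref{app:sum}. Hence $\tilde\gamma_T\le\lceil T/N\rceil\,\tilde\gamma_N$.

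\noindent\textbf{Step 2 (splitting off the innovations).}
Fix $x_1,\ldots,x_N$, and let $P=\sigma^{-2}K_N$ and $\Lambda=\mathrm{diag}(1,\rho,\ldots,\rho^{N-1})$. By \eqref{eq:model}, $f_i$ equals $\rho^{i-1}g_1$ plus a linear combination of $g_2,\ldots,g_i$. By independence, $\sigma^{-2}\tilde K_N=\Lambda P\Lambda+E$ with $E\succeq0$. Since $\tilde K_N$ and $K_N$ have the same diagonal,
\[
\tr E=\tr P-\tr(\Lambda P\Lambda)\le\sigma^{-2}\sum_{i=1}^N\big(1-(1-\epsilon)^{i-1}\big)\le\frac{\epsilon N(N-1)}{2\sigma^2}.
\]
The matrix $Q=P^{1/2}\Lambda^2P^{1/2}$ has the same eigenvalues as $\Lambda P\Lambda$. It satisfies $P-Q\succeq0$ and $\tr(P-Q)=\tr E$. By concavity, $\log\det Y\le\log\det X+\tr(X^{-1}(Y-X))$ for positive definite $X$ and $Y$. We apply this twice:
\begin{align*}
\log\det(I+\sigma^{-2}\tilde K_N)&\le\log\det(I+Q)+\tr E,\\
\log\det(I+Q)&\le\log\det(I+P)-e^{-2\gamma_N}\tr E .
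\end{align*}
The first line takes $X=I+\Lambda P\Lambda\succeq I$. The second takes $X=I+P$, whose eigenvalues are at most $\det(I+P)\le e^{2\gamma_N}$. Adding the lines and taking the supremum over $x_{1:N}$ bounds $\tilde\gamma_N$ as claimed.
\end{proof}

\paragraph{Remark.}
The information-gain theorem in Appendix~B of \citet{mandl2026} has the same form, with the perturbation term $\epsilon N\sqrt{N^2-1}\,\sqrt{\gamma_N}/(2\sqrt3\,\sigma^2)$. Theorem~\ref{thm:info} implies it for all parameter values, because $1-e^{-2\gamma}=\int_0^\gamma2e^{-2s}\,ds\le\sqrt\gamma$ by the Cauchy--Schwarz inequality. The reduction to blocks is due to \citet{bogunovic2016}, and \citet{mandl2026} also use the equality of the two diagonals. Paying for a positive semidefinite remainder by its trace follows the static analysis of \citet{vakili2021}.

\end{document}
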